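# A Convexity Proof of the Convergence Rates of Multivariate Plug-in Bandwidth Selectors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bandwidth matrix, convexity, kernel estimator, mean integrated squared error, relative rate of convergence.

## Abstract

Wand and Jones (1994) gave rates at which their plug-in bandwidth selector approaches the minimisers of the asymptotic and the exact mean integrated squared error. We derive these rates in every dimension from one midpoint inequality, with no matrix differentiation and no preliminary consistency argument. We assume a bounded density with four square integrable derivatives, and a smooth spherically symmetric kernel with finite fourth moments that satisfies the usual sign condition. As in the original analysis, the pilot bandwidths take their asymptotically optimal nonrandom values. The stated rates are proved for scalar and diagonal bandwidth matrices. For full matrices we prove the slower rate of Duong and Hazelton (2005), and show by a bivariate example that the original assertion can fail. A small change to the pilot estimates restores it.

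## 1. Introduction

The accuracy of a multivariate kernel density estimate depends heavily on its bandwidth matrix. A plug-in rule chooses this matrix by minimising an estimate of the asymptotic mean integrated squared error (AMISE). Wand and Jones (1994), referred to below as WJ, developed such rules from the univariate selector of Sheather and Jones (1991).

The main theoretical result of WJ, in their Section 5, concerns relative errors in $d$ dimensions and has three parts.

- The selector approaches the AMISE-optimal bandwidth at rate $n^{-\min(8,d+4)/(2d+12)}$.
- The AMISE-optimal bandwidth approaches the minimiser of the exact mean integrated squared error (MISE) at rate $n^{-2/(d+4)}$.
- Consequently the selector approaches the MISE-optimal bandwidth at rate $n^{-5/14}$ for $d=1$, and at rate $n^{-2/(d+4)}$ for $d\ge2$.

WJ expand explicit formulae in the bivariate diagonal case, appeal to Jones (1992) for a single bandwidth, and give a heuristic argument for general matrices.

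The closest later work is Duong and Hazelton (2005), whose method is extended by Chacón and Duong (2010, 2013). It expands the gradient of the estimated criterion about the optimum. That route requires the matrix derivatives of the criterion, a nonsingular limiting Hessian, and consistency of the selector to control the remainder. Duong and Hazelton obtained the rate $n^{-4/(d+12)}$ for the WJ selector with a full matrix, which is slower than the rate WJ asserted.

Our proof compares values of the criterion instead. The AMISE is a convex function plus a positive definite quadratic form. Evaluating it at a midpoint bounds the distance that its minimiser moves under a perturbation. One perturbation gives the plug-in criterion and another gives the MISE, so the same inequality proves both rates, for all three classes of matrices at once.

The tools themselves are standard. That quadratic growth implies stability of minimisers is a familiar principle in optimisation (Bonnans and Shapiro, 2000, Proposition 4.32). Convexity has been used to prove uniqueness of optimal diagonal bandwidths in related problems (Yang and Tschernig, 1999; Qiao, 2020). The Fourier form of the MISE goes back to Watson and Leadbetter (1963), and existence of its univariate minimiser was studied by Chacón, Montanero, Nogales and Pérez (2007). Our contribution is the short proof obtained by combining these ideas. It uses no result from any of the papers cited.

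Section 2 contains the assumptions and the midpoint inequality. Section 3 bounds the error of the pilot estimates, and Section 4 transfers that bound to the selector. The rates are stated and proved in Section 5. Section 6, which is not needed for that proof, examines the full matrix case more closely.

## 2. Error Criteria for the Multivariate Kernel Estimator

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. The kernel estimator is
$$\hat f(x;H)=n^{-1}\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=|H|^{-1/2}K(H^{-1/2}x).$$
The matrix $H$ ranges over a class $\mathcal A$, which is one of the following:

- $\mathcal F$, the symmetric positive definite matrices;
- $\mathcal D$, the diagonal members of $\mathcal F$;
- $\mathcal S$, the positive multiples of the identity.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $R(g)=\int g^2$ and $\mu_2=\int x_1^2K(x)\,dx$. For a multi-index $m$, let $|m|=\sum m_i$, let $t^m=\prod t_i^{m_i}$, and let $g^{(m)}$ be the corresponding partial derivative. Call $m$ *even* if all its entries are even, and *odd* otherwise. The $i$th unit vector is $e_i$. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $f$, $K$, $d$, $\mathcal A$ and the constants $c_m$ of Section 3.

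WJ leave the regularity needed for their rates implicit. We assume the following throughout.

**(A1)** The density $f$ is bounded and has square integrable weak partial derivatives up to order four.

**(A2)** The kernel $K$ is a spherically symmetric density with finite fourth moments and continuous, square integrable partial derivatives up to order four. Also $K^{(m)}(0)>0$ for even $m$ with $|m|=4$.

The last requirement is the sign condition of WJ. The Gaussian kernel satisfies (A2).

Let $\varphi$ be the characteristic function of $f$, and put $d\nu=(2\pi)^{-d}|\varphi(t)|^2\,dt$. By (A1) and Parseval's identity, $\nu$ has finite moments up to order eight. For $|m|=4$ or $6$ define
$$\psi_m=(-1)^{|m|/2}\int t^m\,d\nu .$$
This equals $\int f^{(m)}f$ whenever $f^{(m)}$ is square integrable.

By spherical symmetry the characteristic function of $K_H$ is $k(t^THt)$, where
$$k(u)=\int\cos(u^{1/2}x_1)K(x)\,dx .$$
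On $[0,\infty)$ the function $\cos u^{1/2}$ has first derivative bounded by $\frac12$ and a bounded second derivative. Hence $|k|\le1$, $|k'|\le\frac12\mu_2$, and $k''$ is bounded. Uniformly in $u\ge0$, therefore,
$$k(u)=1-\tfrac12\mu_2u+O(u^2),\qquad k'(u)=-\tfrac12\mu_2+O(u). \tag{2.1}$$
We also have
$$c\min(u,1)\le1-k(u)\le\tfrac12\mu_2u. \tag{2.2}$$
The lower bound holds because $\{1-k(u)\}/\min(u,1)$ is continuous and positive on $(0,\infty)$, with limit $\frac12\mu_2$ at zero and, by the Riemann–Lebesgue lemma, limit $1$ at infinity.

Put $V(H)=n^{-1}R(K)|H|^{-1/2}$. The integrated variance of $\hat f$ is $V(H)-n^{-1}R(K_H*f)$, and its integrated squared bias is $R(K_H*f-f)$. Parseval's identity gives
$$\mathrm{MISE}(H)=V(H)+\int\left[\{1-k(t^THt)\}^2-n^{-1}k(t^THt)^2\right]d\nu. \tag{2.3}$$
The asymptotic criterion is $\mathrm{AMISE}(H)=V(H)+q(H)$, where
$$q(H)=\tfrac14\mu_2^2\int(t^THt)^2\,d\nu=\tfrac14\mu_2^2\sum_{i,j,r,s}\psi_{e_i+e_j+e_r+e_s}H_{ij}H_{rs}. \tag{2.4}$$
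In the notation of WJ, $q(H)=\frac14\mu_2^2(\operatorname{vech}H)^T\Psi_{\mathcal F}(\operatorname{vech}H)$.

The density of $\nu$ is positive near the origin, and a nonzero polynomial cannot vanish on a ball. So there is a $\lambda>0$ such that, for every symmetric $H$,
$$q(H)\ge\tfrac14\mu_2^2\int_{\|t\|\le1}(t^THt)^2\,d\nu\ge\lambda\|H\|^2. \tag{2.5}$$

A subset of $\mathcal A$ on which both $\|H\|$ and $V(H)$ are bounded has compact closure in $\mathcal A$. Thus $V$ plus any quadratic form that is positive definite on the span of $\mathcal A$ attains its minimum over $\mathcal A$. In particular the AMISE has a minimiser $H_0=H_{\mathrm{AMISE}}$.

**Lemma 1.** *Let $D$ be any real function on $\mathcal A$. If $H\in\mathcal A$ satisfies $\mathrm{AMISE}(H)+D(H)\le\mathrm{AMISE}(H_0)+D(H_0)$, then*
$$\tfrac12\lambda\|H-H_0\|^2\le D(H_0)-D(H).$$

*Proof.* The function $V$ is convex, because $|H|^{-1/2}=\pi^{-d/2}\int e^{-x^THx}\,dx$. The midpoint of $H$ and $H_0$ lies in $\mathcal A$. Convexity of $V$ and the parallelogram law for $q$ give
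$$\mathrm{AMISE}(H_0)\le\mathrm{AMISE}\Big(\frac{H+H_0}2\Big)\le\frac{\mathrm{AMISE}(H)+\mathrm{AMISE}(H_0)}2-\frac{q(H-H_0)}4 .$$
Hence $\frac12q(H-H_0)\le\mathrm{AMISE}(H)-\mathrm{AMISE}(H_0)\le D(H_0)-D(H)$. Now apply (2.5). ∎

Taking $D=0$ shows that $H_0$ is unique. With $\delta=n^{-2/(d+4)}$ we have
$$\mathrm{AMISE}(\delta G)=\delta^2A(G),\qquad A(G)=R(K)|G|^{-1/2}+q(G).$$
It follows that
$$H_0=\delta G_0,\qquad \mathrm{AMISE}(H_0)=\delta^2A(G_0), \tag{2.6}$$
where the minimiser $G_0$ of $A$ over $\mathcal A$ does not depend on $n$.

## 3. Estimation of the $\psi_m$ Functionals

For $|m|=4$ and a pilot bandwidth $a>0$, the estimator used by WJ is
$$\hat\psi_m(a)=n^{-2}\sum_{i=1}^n\sum_{j=1}^ng(X_i-X_j),\qquad g(x)=a^{-d-4}K^{(m)}(x/a).$$
Put $b_m=\sum_i\psi_{m+2e_i}=-\int t^m\|t\|^2\,d\nu$. The next lemma is the standard bias and variance calculation for such estimators (Hall and Marron, 1987; Jones and Sheather, 1991; Wand, 1992). Only the order of the variance is needed.

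**Lemma 2.** *Uniformly in $a>0$,*
$$E\hat\psi_m(a)-\psi_m=n^{-1}a^{-d-4}K^{(m)}(0)+\tfrac12\mu_2b_ma^2+O(a^4+n^{-1}), \tag{3.1}$$
$$\operatorname{Var}\hat\psi_m(a)=O(n^{-1}+n^{-2}a^{-d-8}). \tag{3.2}$$

*Proof.* The terms with $i=j$ are constant and supply the first term of (3.1). The function $g$ is even, with Fourier transform $t^mk(a^2\|t\|^2)$. By Parseval's identity and (2.1),
$$Eg(X_1-X_2)=\int t^mk(a^2\|t\|^2)\,d\nu=\psi_m+\tfrac12\mu_2b_ma^2+O(a^4).$$
This mean is bounded uniformly in $a$, so its weight $1-n^{-1}$ contributes an error $O(n^{-1})$. This proves (3.1).

Two terms with $i\neq j$ are independent unless they share an index. At most $4n^3$ pairs of terms share exactly one index, and each such pair has covariance at most
$$E\{(g*f)(X_1)^2\}\le\|f\|_\infty R(g*f)\le\|f\|_\infty\int t^{2m}\,d\nu .$$
At most $2n^2$ pairs share both indices, and each has covariance at most
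$$E\{g(X_1-X_2)^2\}\le\|f\|_\infty\,a^{-d-8}R(K^{(m)}).$$
Summing and dividing by $n^4$ gives (3.2). ∎

Define
$$\alpha=\frac{\min(8,d+4)}{2d+12},\qquad\beta=\frac4{d+12},$$
and note that $\beta<\alpha$.

**Even $m$.** Here $b_m<0<K^{(m)}(0)$. The pilot bandwidth of WJ, their (3.3), is
$$a_m=\left\{\frac{-2K^{(m)}(0)}{\mu_2b_mn}\right\}^{1/(d+6)}. \tag{3.3}$$
It makes the two leading terms of (3.1) cancel. The mean squared error is then
$$O(a_m^8+n^{-1}+n^{-2}a_m^{-d-8})=O(n^{-2\alpha}).$$

**Odd $m$.** Here $K^{(m)}(0)=0$, since $K$ is even in each coordinate. Take
$$a_m=c_mn^{-2/(d+12)} \tag{3.4}$$
for any fixed $c_m>0$. This includes the choice (3.4) of WJ, which is defined when $b_m\neq0$. The mean squared error is
$$O(a_m^4+n^{-1}+n^{-2}a_m^{-d-8})=O(n^{-2\beta}).$$

**A modification for odd $m$.** The generalised jackknife of Schucany and Sommers (1977) suggests using instead
$$2\hat\psi_m(a)-\hat\psi_m(2^{1/2}a),\qquad a=n^{-1/(d+6)}. \tag{3.5}$$
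The $a^2$ terms in (3.1) cancel, so the mean squared error is $O(n^{-2\alpha})$, just as for even $m$.

## 4. The Plug-in Bandwidth Selector

Let $\hat q$ be the quadratic form (2.4) with each $\psi_m$ replaced by an estimate $\hat\psi_m$. The plug-in selector $\hat H$ is a minimiser of $V+\hat q$ over $\mathcal A$. For some samples there may be no minimiser (Duong and Hazelton, 2003), and then $\hat H$ may be any member of $\mathcal A$. All choices are taken to be measurable.

Because of this possibility we truncate the relative error, writing
$$\mathrm{RE}(H,H')=\min\{1,\ \|H-H'\|/\|H'\|\}.$$
The truncation has no effect on rates of convergence in probability.

Let $\epsilon$ be the largest value of $|\hat q(H)-q(H)|$ over matrices of norm one in the span of $\mathcal A$. By (2.4),
$$\epsilon\le C\sum_m|\hat\psi_m-\psi_m|, \tag{4.1}$$
where the sum is over $|m|=4$. For $\mathcal S$ and $\mathcal D$ only even $m$ are needed in the sum.

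**Lemma 3.** *For every sample, and however the $\psi_m$ are estimated,*
$$\mathrm{RE}(\hat H,H_0)\le8\epsilon/\lambda .$$

*Proof.* We may assume $\epsilon\le\lambda/8$. Then $\hat q$ is positive definite on the span of $\mathcal A$, so $\hat H$ minimises $\mathrm{AMISE}+D$ with $D=\hat q-q$. The symmetric bilinear form $B$ associated with $D$ has norm $\epsilon$ on this span. By Lemma 1,
$$\tfrac12\lambda\|\hat H-H_0\|^2\le B(H_0-\hat H,\,H_0+\hat H)\le\epsilon\,\|\hat H-H_0\|\left(\|\hat H-H_0\|+2\|H_0\|\right).$$
Since $\epsilon\le\lambda/8$, this gives $\frac38\lambda\|\hat H-H_0\|\le2\epsilon\|H_0\|$. ∎

## 5. Rates of Convergence

**Theorem.** *Assume (A1) and (A2), and let $\mathcal A$ be $\mathcal S$, $\mathcal D$ or $\mathcal F$. Construct $\hat H$ from the estimates $\hat\psi_m(a_m)$, with the nonrandom pilot bandwidths (3.3) and (3.4). Put $\gamma=\beta$ if $\mathcal A=\mathcal F$ and $d\ge2$, and $\gamma=\alpha$ otherwise. Then:*

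*(a) $E\{\mathrm{RE}(\hat H,H_{\mathrm{AMISE}})^2\}=O(n^{-2\gamma})$.*

*(b) For large $n$ the MISE attains its minimum over $\mathcal A$, and every minimiser $H_{\mathrm{MISE}}$ satisfies*
$$\mathrm{RE}(H_{\mathrm{MISE}},H_{\mathrm{AMISE}})=O(n^{-2/(d+4)}).$$

*(c) $E\{\mathrm{RE}(\hat H,H_{\mathrm{MISE}})^2\}=O(n^{-2\gamma}+n^{-4/(d+4)})$.*

*If (3.5) is used for odd $m$, then these statements hold with $\gamma=\alpha$ for all three classes.*

*Proof.* (a) By Lemma 3 and (4.1), the left side is at most $C\sum_mE(\hat\psi_m-\psi_m)^2$. Odd $m$ occur only when $\mathcal A=\mathcal F$ and $d\ge2$. The bounds of Section 3 now give (a), for the original and the modified estimates alike.

(b) We first bound the size of the minimisers. The upper bound in (2.2) shows that $\mathrm{MISE}\le\mathrm{AMISE}$, so $\mathrm{MISE}(H_0)\le C\delta^2$ by (2.6). For $\|t\|\le1$ we have
$$\min(t^THt,1)\ge t^THt/\max(\|H\|,1).$$
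Hence (2.3), the lower bound in (2.2), and (2.5) give
$$\mathrm{MISE}(H)\ge V(H)+c\min(\|H\|^2,1)-n^{-1}R(f).$$
Now $n^{-1}\le\delta^2$ and $\delta\to0$. So for large $n$, every $H\in\mathcal A$ with $\mathrm{MISE}(H)\le\mathrm{MISE}(H_0)$ has $\|H\|\le C\delta$ and $V(H)\le C\delta^2$. The MISE is continuous, so these matrices form a compact set. A minimiser $H_1$ therefore exists, and every minimiser has $\|H_1\|\le C\delta$.

Next take $D=\mathrm{MISE}-\mathrm{AMISE}$. Then $D(H)=\int w(t^THt)\,d\nu$, where
$$w(u)=\{1-k(u)\}^2-\tfrac14\mu_2^2u^2-n^{-1}k(u)^2 .$$
By (2.1) and (2.2), uniformly in $u\ge0$,
$$w'(u)=-2(1-k)\left(k'+\tfrac12\mu_2\right)+\mu_2\left(1-k-\tfrac12\mu_2u\right)-2n^{-1}kk'=O(u^2+n^{-1}).$$
Both $t^TH_0t$ and $t^TH_1t$ are at most $C\delta\|t\|^2$. Lemma 1 and the mean value theorem for $w$ therefore give
$$\tfrac12\lambda\|H_1-H_0\|^2\le C\|H_1-H_0\|\int(\delta^2\|t\|^4+n^{-1})\|t\|^2\,d\nu\le C\delta^2\|H_1-H_0\|.$$
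Thus $\|H_1-H_0\|\le C\delta^2$. Dividing by $\|H_0\|=\delta\|G_0\|$ proves (b).

(c) For large $n$, part (b) gives $\|H_1\|\ge\frac12\|H_0\|$. The triangle inequality then yields
$$\mathrm{RE}(\hat H,H_1)\le2\,\mathrm{RE}(\hat H,H_0)+2\,\mathrm{RE}(H_1,H_0).$$
Apply (a) and (b). ∎

By (2.6), the same rates hold for the relative errors of the individual bandwidths $h_i=H_{ii}^{1/2}$. For $d=2$ and $\mathcal A=\mathcal D$, part (a) gives
$$\{(\hat h_i-h_{i,\mathrm{AMISE}})/h_{i,\mathrm{AMISE}}\}^2=O_p(n^{-3/4}),$$
which is the bivariate result of WJ.

Moreover $\alpha=5/14<2/5$ when $d=1$, whereas $\alpha>2/(d+4)$ when $d\ge2$. With $\gamma=\alpha$, part (c) therefore gives their rates $n^{-5/14}$ and $n^{-2/(d+4)}$. Since $\beta\ge2/(d+4)$ for $d\ge4$, the unmodified full matrix selector also attains the rate $n^{-2/(d+4)}$ in those dimensions.

## 6. Performance with a Full Bandwidth Matrix

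Let $\mathcal A=\mathcal F$. The heuristic argument of WJ ends with a linear approximation to $\hat H-H_0$. We did not need this approximation, but Lemma 3 makes it easy to justify.

Let $M$ be the Hessian of $A$ at $G_0$ with respect to $\operatorname{vech}G$. It is positive definite, since $A$ is a convex function plus $q$. For sufficiently small $\epsilon$, the matrix $\hat G=\hat H/\delta$ is a stationary point of $A+\hat q-q$, and $\hat G-G_0=O(\epsilon)$ by Lemma 3. Expanding the gradient gives
$$M\operatorname{vech}(\hat G-G_0)=-\tfrac12\mu_2^2(\hat\Psi_{\mathcal F}-\Psi_{\mathcal F})\operatorname{vech}G_0+O(\epsilon^2). \tag{6.1}$$
Multiplication by $\delta M^{-1}$ gives the approximation of WJ, with a bound on its remainder.

We now show that $\beta$ cannot be replaced by $\alpha$ for the unmodified selector. Let $d=2$, so that $\beta=2/7$ and $\alpha=3/8$. Let $K$ be standard normal, and let $f$ be normal with covariance matrix
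$$\Sigma=\begin{bmatrix}1&-\frac12\\-\frac12&1\end{bmatrix}.$$
Then $\nu$ has density proportional to $\exp(-t^T\Sigma t)=\exp(-t_1^2-t_2^2+t_1t_2)$. The function $G\mapsto A(\Sigma^{1/2}G\Sigma^{1/2})$ is invariant under orthogonal conjugation, so uniqueness forces $G_0=s\Sigma$ for some $s>0$.

Writing $\Delta_m=\hat\psi_m(a_m)-\psi_m$ and expanding $(t^T\Sigma t)^2$, we obtain
$$Z:=\hat q(G_0)-q(G_0)=\tfrac14s^2\left(\Delta_{40}+\Delta_{04}+3\Delta_{22}-2\Delta_{31}-2\Delta_{13}\right).$$
In the integrals defining $b_{31}$ and $b_{13}$, the factor $e^{t_1t_2}$ may be replaced by its odd part $\sinh(t_1t_2)$. This shows that $b_{31}=b_{13}<0$. By Section 3, $n^{2/7}Z$ is bounded in mean square, and
$$E(n^{2/7}Z)\to-\tfrac14s^2b_{31}(c_{31}^2+c_{13}^2)>0 .$$
By uniform integrability, $n^{2/7}Z$ does not tend to zero in probability.

Suppose that $\mathrm{RE}(\hat H,H_0)=o_p(n^{-2/7})$. Since $\epsilon^2=O_p(n^{-4/7})$, equation (6.1) would give $(\hat\Psi_{\mathcal F}-\Psi_{\mathcal F})\operatorname{vech}G_0=o_p(n^{-2/7})$. Multiplying by $\frac14(\operatorname{vech}G_0)^T$ would give $Z=o_p(n^{-2/7})$, a contradiction.

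The rate $n^{-3/8}$ relative to $H_{\mathrm{AMISE}}$ therefore fails in this example. By part (b) of the theorem, so does the rate $n^{-1/3}$ relative to $H_{\mathrm{MISE}}$.

## 7. Conclusion

The rates of the plug-in selector follow from a bias and variance bound and two applications of Lemma 1. This proves the statements of WJ for scalar and diagonal matrices. Their extension to full matrices is false in general for their own pilot estimates. It holds with the exponent of Duong and Hazelton, and it holds with the original exponent when (3.5) is used.

Like the analysis of WJ, the theorem concerns nonrandom pilot bandwidths. Lemma 3 applies unchanged when the pilots are chosen from the data, but the error of the resulting functional estimates would then need a separate bound.
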